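\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\tls}{\hat\theta^{\mathrm{LS}}}
\newcommand{\trls}{\hat\theta^{\mathrm{R}}}
\newcommand{\heta}{\hat\eta_{\mathrm{EB}}}
\newcommand{\hs}{\widehat{\sigma^2}}
\newcommand{\asto}{\overset{a.s.}{\to}}
\newcommand{\dto}{\overset{d.}{\to}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tvec}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Asymptotic Theory for the Empirical Bayes Hyper-parameter
Estimator: A Proof by One Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
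\maketitle

\begin{abstract}
Empirical Bayes (EB) is a standard way to tune the kernel in regularized
system identification. For finite impulse response models with filtered
white noise input, Ju, Mu, Ljung and Chen showed that the EB
hyper-parameter estimator is strongly consistent and asymptotically normal,
and they found the third order asymptotic distribution of the resulting
model estimator. Their proofs track a sequence of random cost functions
together with its gradients and Hessians. In this paper, we give a shorter
proof. We write the EB cost as one fixed function of three arguments and
linearize its gradient at one point. The first block row of this
linearization gives the result for the hyper-parameter estimator, and the
second gives the result for the model estimator. The required limits of the
least squares statistics are derived from the ergodic theorem and the
martingale central limit theorem. The proof also needs fewer moments: two
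for the first result and four for the second, instead of $4+\delta$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ernel-based} regularized least squares (RLS) is now an
established method for estimating impulse responses of linear systems; see
the survey \cite{PDCDL14} and the book \cite{PCCDL22}. The kernel depends
on a hyper-parameter, which is commonly tuned by the empirical Bayes (EB)
method, i.e., by maximizing the marginal likelihood. Since the maximizer
usually has no closed form, its quality is studied through large sample
limits.

The almost sure limit of the EB hyper-parameter estimator was identified in
\cite{PC15,MCL18}. Its distribution theory is due to Ju, Mu, Ljung and Chen
\cite{JMLC23}, whose main results are the asymptotic normality of this
estimator \cite[Theorem~1]{JMLC23} and the third order asymptotic
distribution of the RLS estimator \cite[Theorem~3]{JMLC23}. The first is
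proved by a mean value expansion, uniform convergence of random Hessians
and a termwise analysis of the gradient. The second needs a further mean
value expansion. Both draw on the companion paper \cite{JCML21}. The
closest later works \cite{JWH25,JWHWH26} study the excess mean square error
for deterministic inputs and Gaussian noise. In particular, \cite{JWH25}
regards the hyper-parameter estimator as a function of the least squares
(LS) estimator. This function changes with the sample size, so one needs
the limits of both the function and its derivative.

In this paper, we prove both main results of \cite{JMLC23} from a single
equation. The data and the sample size enter the EB problem only through
the LS estimator and its estimated covariance matrix. If \emph{both} are
treated as arguments, the cost becomes a fixed, nonrandom function $F$.
One part of the gradient of $F$ vanishes at the EB estimator, and another
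part determines the difference between the RLS and LS estimators. It is
therefore enough to apply the definition of the derivative to this gradient
at the limit point; see \eqref{eq:key}. No uniform convergence, mean value
theorem or implicit function theorem is involved.

The ingredients have earlier sources. The identities in
Lemma~\ref{lem:red} are known \cite{MCL18,JMLC23,JWH25}, and the second one
is an instance of Tweedie's formula \cite{Efron11}. Viewing a minimizer as
a function of a finite-dimensional statistic is the idea of the delta
method \cite[Chapter~3]{Vaart98}, classical for minimum discrepancy
estimators \cite{Shapiro83}. The Schur complement produced by our
linearization also occurs in the excess variance formula of
\cite[Theorem~1]{JWHWH26}. Our treatment of sample covariances is a
martingale approximation in the spirit of \cite{PS92}. The contribution
here is the short route through these ideas. No result of
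\cite{MCL18,JMLC23,JCML21} is used in the proofs.

Section~\ref{sec:pre} gives the setting and three lemmas.
Sections~\ref{sec:eta} and~\ref{sec:theta} treat the hyper-parameter
estimator and the RLS estimator, respectively. Section~\ref{sec:ridge}
considers ridge regression, which also shows that one inequality displayed
in \cite[Theorem~3]{JMLC23} has to be deleted. The proofs are collected in
Appendix~A.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{The FIR Model}

The data come from a finite impulse response (FIR) model of fixed order $n$,
\begin{equation}
y(t)=\phi(t)^T\theta_0+v(t),\qquad
\phi(t)=[u(t-1)\ \cdots\ u(t-n)]^T,\qquad t=1,\dots,N.
\end{equation}
Stacking these equations gives $Y=\Phi\theta_0+V$ with
$\Phi\in\R^{N\times n}$.

\begin{assumption}\label{asp:data}
The input is $u(t)=\sum_{k\ge0}h(k)e(t-k)$ with $\sum_k|h(k)|<\infty$. The
sequences $\{e(t)\}_{t\in\Z}$ and $\{v(t)\}_{t\in\Z}$ are i.i.d.\ and
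independent of each other, with zero means and finite positive variances
$\sigma_e^2$ and $\sigma^2$. Moreover,
$\Sigma=\E[\phi(t)\phi(t)^T]\succ0$.
\end{assumption}

We write $R(\tau)=\E[u(t)u(t+\tau)]$, so that $[\Sigma]_{i,j}=R(i-j)$.

\begin{remark}
One may also set $u(t)=0$ for $t<0$ when forming $\Phi$. This changes
$\Phi^T\Phi$ and $\Phi^TV$ by random terms that do not depend on $N\ge n$,
and so affects none of the limits below.
\end{remark}

\subsection{The Least Squares and Regularized Least Squares Methods}

The LS estimator, the noise variance estimator and the estimated covariance
matrix of the LS estimator are
\begin{equation}
\tls=(\Phi^T\Phi)^{-1}\Phi^TY,\qquad
\hs=\frac{\|Y-\Phi\tls\|^2}{N-n},\qquad
\hat D=\hs(\Phi^T\Phi)^{-1}.
\end{equation}
Given a kernel matrix $P(\eta)\in\R^{n\times n}$ with
$\eta\in\Omega\subset\R^p$, let $Q(\eta)=\Phi P(\eta)\Phi^T+\hs I_N$. The
EB hyper-parameter estimator and the corresponding RLS estimator are
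\begin{equation}\label{eq:est}
\heta\in\argmin_{\eta\in\Omega}
\big\{Y^TQ(\eta)^{-1}Y+\log\det Q(\eta)\big\},\qquad
\trls=P(\heta)\Phi^TQ(\heta)^{-1}Y,
\end{equation}
where any measurable choice of minimizer is allowed. By
Lemma~\ref{lem:ls}, almost surely $\Phi^T\Phi\succ0$ and $\hs>0$ for all
large $N$. When this fails, the estimators may be defined arbitrarily.

\begin{assumption}\label{asp:kernel}
$\Omega$ is compact, and $P$ is continuous and positive definite on
$\Omega$.
\end{assumption}

\subsection{Problem Statement}

Define the limiting cost and its set of minimizers by
\begin{equation}
W(\eta)=\theta_0^TP(\eta)^{-1}\theta_0+\log\det P(\eta),\qquad
\Omega_*=\argmin_{\eta\in\Omega}W(\eta).
\end{equation}
Our goal is to show that $\heta$ approaches $\Omega_*$, and to describe the
fluctuations of $\heta$ and $\trls$ under the following assumption.

\begin{assumption}\label{asp:min}
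$\Omega_*$ consists of one interior point $\eta_*$ of $\Omega$. The map $P$
is differentiable near $\eta_*$ and twice differentiable at $\eta_*$, and
the Hessian $A$ of $W$ at $\eta_*$ is invertible.
\end{assumption}

Let $P_*=P(\eta_*)$, $w_*=P_*^{-1}\theta_0$ and
$\partial_k=\partial/\partial\eta_k$. With all derivatives taken at
$\eta_*$, the matrices that appear in the results are
\begin{subequations}\label{eq:ABC}
\begin{align}
[A]_{k,l}&=\theta_0^T(\partial_k\partial_lP^{-1})\theta_0
+\Tr\big[(\partial_lP^{-1})\partial_kP\big]
+\Tr\big[P_*^{-1}\partial_k\partial_lP\big],\\
[B]_{k,:}&=\theta_0^T\partial_kP^{-1},\qquad
C=P_*^{-1}-2B^TA^{-1}B.
\end{align}
\end{subequations}
They are called $A_{\mathrm b}$, $B_{\mathrm b}$ and $C_{\mathrm b}$ in
\cite{JMLC23}.

\begin{remark}\label{rmk:A}
The statements in \cite{JMLC23} contain $A^{-1}$ and thus presuppose that
$A$ is invertible. We list this explicitly because it does not follow from
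the minimizer being isolated, as is argued there. For example, take
$\theta_0=[1\ 1]^T$, $\Omega=[-1,1]^2$ and
$P(\eta)=\diag(\exp\eta_1,\exp\eta_2^3)$. Then $\Omega_*=\{0\}$ and
$\partial_1P(0)\ne0$, but $A=\diag(1,0)$. The condition cannot be dropped:
in this example Theorem~\ref{thm:eta}, applied in the coordinates
$(\eta_1,\eta_2^3)$, shows that the second entry of $\heta$ is of exact
order $N^{-1/6}$ in probability. A nondegenerate Hessian is also assumed
explicitly in \cite{JWHWH26}.
\end{remark}

The last assumption is needed only for the third order result.

\begin{assumption}\label{asp:four}
$c=\E[e(t)^4]/\sigma_e^4$ and $\mu_4=\E[v(t)^4]$ are finite.
\end{assumption}

\subsection{Preliminary Results}

For $\eta\in\Omega$, $\theta\in\R^n$ and symmetric $D$ with
$P(\eta)+D\succ0$, define
\begin{equation}\label{eq:F}
F(\eta,\theta,D)=\theta^T(P(\eta)+D)^{-1}\theta+\log\det(P(\eta)+D).
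\end{equation}
This function depends neither on $N$ nor on the data, and
$F(\eta,\theta_0,0)=W(\eta)$. The first lemma expresses both estimators
through it.

\begin{lemma}\label{lem:red}
If Assumption~\ref{asp:kernel} holds, $\Phi^T\Phi\succ0$ and $\hs>0$, then
$\heta$ minimizes $F(\cdot,\tls,\hat D)$ over $\Omega$, and
\begin{equation}\label{eq:shrink}
\trls=\tls-\hat D\hat w,\qquad
\hat w=(P(\heta)+\hat D)^{-1}\tls
=\tfrac12\nabla_\theta F(\heta,\tls,\hat D).
\end{equation}
\end{lemma}

The second lemma is the core of the paper. It contains no probability.

\begin{lemma}\label{lem:lin}
Suppose that Assumption~\ref{asp:kernel} holds. Let $\theta_N\to\theta_0$
and $0\preceq D_N=O(1/N)$, and let $\eta_N$ minimize
$F(\cdot,\theta_N,D_N)$ over $\Omega$. Then $\dist(\eta_N,\Omega_*)\to0$.
If Assumption~\ref{asp:min} also holds, then
\begin{align}
\eta_N-\eta_*&=-2A^{-1}B(\theta_N-\theta_0)+o(r_N),\label{eq:lin1}\\
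w_N-w_*&=C(\theta_N-\theta_0)+o(r_N),\label{eq:lin2}
\end{align}
where $w_N=(P(\eta_N)+D_N)^{-1}\theta_N$ and
$r_N=\|\theta_N-\theta_0\|+N^{-1/2}$.
\end{lemma}

The third lemma gives the standard limits of the LS statistics and does not
involve the kernel. Put
\begin{equation}
\Sigma_N=\frac{\Phi^T\Phi}{N},\qquad
\Gamma_N=\sqrt N(\Sigma_N-\Sigma),\qquad
\upsilon_N=\frac{\Phi^TV}{\sqrt N},\qquad
\rho_N=\sqrt N(\hs-\sigma^2).
\end{equation}

\begin{lemma}\label{lem:ls}
Suppose that Assumption~\ref{asp:data} holds.
\begin{enumerate}
\item We have $(\Sigma_N,\tls,\hs)\asto(\Sigma,\theta_0,\sigma^2)$,
$\upsilon_N\dto\upsilon\sim\mathcal N(0,\sigma^2\Sigma)$ and
$\sqrt N(\tls-\theta_0)=\Sigma^{-1}\upsilon_N+o_p(1)$.
\item If Assumption~\ref{asp:four} also holds, then
$(\Gamma_N,\upsilon_N,\rho_N)\dto(\Gamma,\upsilon,\rho)$, where $\Gamma$,
$\upsilon$ and $\rho$ are independent, zero mean and Gaussian, $\Gamma$ is
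symmetric, and $\E\rho^2=\mu_4-\sigma^4$. The matrix
$C_\Gamma=\E(\Gamma\otimes\Gamma)=\lim_N\E(\Gamma_N\otimes\Gamma_N)$ has
the entries
\begin{equation}\label{eq:bartlett}
\E(\Gamma_{ij}\Gamma_{i'j'})=(c-3)R(k)R(l)
+\sum_{\tau\in\Z}\big[R(\tau)R(\tau+k-l)+R(\tau+k)R(\tau-l)\big],
\end{equation}
where $k=|i-j|$ and $l=|i'-j'|$.
\end{enumerate}
\end{lemma}

Equation \eqref{eq:bartlett} is Bartlett's formula; see, e.g.,
\cite[Section~7.3]{BD91}.

\section{Limiting Distribution of the EB Hyper-parameter Estimator}
\label{sec:eta}

The following theorem is \cite[Theorem~1]{JMLC23}. It follows by inserting
part~1) of Lemma~\ref{lem:ls} into Lemma~\ref{lem:lin}.

\begin{theorem}\label{thm:eta}
Under Assumptions~\ref{asp:data} and~\ref{asp:kernel},
$\dist(\heta,\Omega_*)\asto0$. If Assumption~\ref{asp:min} also holds, then
\begin{equation}\label{eq:clt}
\sqrt N(\heta-\eta_*)\dto
\mathcal N\big(0,\;4\sigma^2A^{-1}B\Sigma^{-1}B^TA^{-1}\big).
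\end{equation}
\end{theorem}

\begin{remark}
Several hypotheses of \cite{JMLC23} are not needed. We use moments of order
$2$ instead of $4+\delta$, and second derivatives of $P$ at one point
instead of on all of $\Omega$. We do not assume that $\heta$ is an interior
point. For the almost sure convergence, $P$ need only be continuous and the
points of $\Omega_*$ need not be isolated.
\end{remark}

\section{Third Order Asymptotic Distribution of the RLS Estimator}
\label{sec:theta}

\subsection{The Expansion and Its Limit}

In \cite{JMLC23}, a high order asymptotic distribution is given by an exact
expansion in powers of $N^{-1/2}$ whose coefficients converge jointly in
distribution. With $z=\Sigma^{-1}w_*$, the coefficients used there are
built from the constant $b=-\sigma^2z$ and
\begin{equation}\label{eq:XN}
X_{N,1}=\Sigma^{-1}\upsilon_N,\qquad
X_{N,2}=\sqrt N(\Sigma_N^{-1}-\Sigma^{-1})\upsilon_N,\qquad
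X_{N,3}=-\sqrt N\big(\hs\Sigma_N^{-1}\hat w-\sigma^2\Sigma^{-1}w_*\big).
\end{equation}
To state the covariances compactly, for $K\in\R^{n\times n}$ let
\begin{equation}
\mathcal L(K)=\Sigma^{-1}\E(\Gamma K\Gamma)\Sigma^{-1}
=\tvec^{-1}\big[(\Sigma^{-1}\otimes\Sigma^{-1})C_\Gamma\tvec(K)\big].
\end{equation}

\begin{theorem}\label{thm:theta}
Under Assumptions~\ref{asp:data}--\ref{asp:four},
\begin{equation}\label{eq:exp}
\sqrt N(\trls-\theta_0)
=X_{N,1}+\frac1{\sqrt N}(X_{N,2}+b)+\frac1NX_{N,3},
\end{equation}
and $(X_{N,1},X_{N,2},X_{N,3})\dto(X_1,X_2,X_3)$, where
\begin{equation}\label{eq:X}
X_1=\Sigma^{-1}\upsilon,\qquad
X_2=-\Sigma^{-1}\Gamma\Sigma^{-1}\upsilon,\qquad
X_3=-\sigma^2\Sigma^{-1}C\Sigma^{-1}\upsilon
+\sigma^2\Sigma^{-1}\Gamma z-\rho z.
\end{equation}
The vector $(X_1,X_2,X_3)$ has mean zero and covariance matrix
\begin{equation}\label{eq:cov}
\begin{bmatrix}V_1&0&V_{13}\\0&V_2&0\\V_{13}^T&0&V_3\end{bmatrix},
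\qquad
\begin{aligned}
V_1&=\sigma^2\Sigma^{-1},\qquad V_2=\sigma^2\mathcal L(\Sigma^{-1}),\qquad
V_{13}=-\sigma^4\Sigma^{-1}C\Sigma^{-1},\\
V_3&=\sigma^6\Sigma^{-1}C\Sigma^{-1}C\Sigma^{-1}
+\sigma^4\mathcal L(zz^T)+(\mu_4-\sigma^4)zz^T.
\end{aligned}
\end{equation}
The matrix $V_2$ and the three summands of $V_3$ are positive semidefinite.
\end{theorem}

This is \cite[Theorem~3]{JMLC23}, where $X_1$, $X_2$, $b$ and $X_3$ are
written $\vartheta_1^{\mathrm{ALS}}$, $\vartheta_2^{\mathrm{ALS}}$,
$\vartheta_{\mathrm{b2}}^{\mathrm{AR}}$ and
$\vartheta_{\mathrm{b3}}^{\mathrm{AR}}$. We omit only the inequality
$V_{13}\preceq0$ displayed there, which is false; see
Section~\ref{sec:ridge}. Removing $b$ and $X_{N,3}$ from \eqref{eq:exp}
leaves $\sqrt N(\tls-\theta_0)$, so the same proof also gives Theorem~2 and
Corollary~1 of \cite{JMLC23}.

\begin{remark}\label{rmk:nonzero}
The terminology of \cite{JMLC23} also asks that none of $X_1$, $X_2+b$ and
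$X_3$ be identically zero. This always holds if $n\ge2$. For $n=1$ it holds
if some $\partial_kP(\eta_*)\neq0$, which is Assumption~9 of \cite{JMLC23}.
For completeness we check this at the end of Appendix~A; the proofs of the
theorems do not depend on it.
\end{remark}

\subsection{Discussions}

We compare the two proofs step by step. Both start from the algebra in
Lemma~\ref{lem:red}.
\begin{itemize}
\item For consistency, \cite{JMLC23} adapts the uniform convergence
argument of \cite{MCL18}. Here it is the continuity of $F$.
\item For asymptotic normality, \cite{JMLC23} evaluates a random Hessian at
a random intermediate point. It therefore splits the Hessian error into
five terms and bounds them uniformly in $\eta$. The gradient is decomposed
separately, using rates for $(P+\hat D)^{-1}$ and its derivatives from
\cite{JCML21}. All of this is replaced by the first row of \eqref{eq:key}.
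\item For the RLS estimator, \cite{JMLC23} expands
$(P(\heta)+\hat D)^{-1}$ with a second intermediate point and then
reassembles $C$. Here this is the second row of \eqref{eq:key}, and $2C$ is
the Schur complement of $A$ in that equation.
\item For the LS statistics, \cite{JCML21} truncates the filter, applies a
central limit theorem for finitely dependent arrays, bounds the truncation
error and takes a second limit. Here the limit law and its covariances come
from one stationary martingale difference sequence.
\end{itemize}

\section{A Special Case: Ridge Regression}\label{sec:ridge}

Let $P(\eta)=\eta I_n$ and $\theta_0\ne0$, and let
$\Omega\subset(0,\infty)$ be a compact interval with
$\eta_*=\|\theta_0\|^2/n$ in its interior. Then
$W(\eta)=\|\theta_0\|^2/\eta+n\log\eta$, and \eqref{eq:ABC} becomes
\begin{equation}
A=\frac n{\eta_*^2},\qquad B=-\frac{\theta_0^T}{\eta_*^2},\qquad
C=\frac1{\eta_*}\Big(I_n-\frac{2\theta_0\theta_0^T}{\|\theta_0\|^2}\Big).
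\end{equation}
The variance in \eqref{eq:clt} is
$4\sigma^2\theta_0^T\Sigma^{-1}\theta_0/n^2$, in agreement with
\cite[Corollary~2]{JMLC23}. The matrix $C$ is a multiple of a reflection,
and
\begin{equation}
(\Sigma\theta_0)^TV_{13}(\Sigma\theta_0)
=-\sigma^4\theta_0^TC\theta_0=n\sigma^4>0.
\end{equation}
Hence $V_{13}$ is not negative semidefinite, although its formula in
\cite{JMLC23} is correct. The cause is the term $-2B^TA^{-1}B$ in $C$,
which represents the variance added by estimating the hyper-parameter;
compare \cite[Theorem~1]{JWHWH26}.

\section{Conclusion}

The EB cost is one fixed function of the hyper-parameter, the LS estimator
and the estimated covariance matrix of that estimator. Its continuity gives
the consistency of the EB hyper-parameter estimator. One linearization of
its gradient gives both the asymptotic normality of this estimator and the
third order asymptotic distribution of the RLS estimator. This recovers the
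main results of \cite{JMLC23} under weaker moment and smoothness
conditions.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1. Proof of Lemma~\ref{lem:red}}

Fix $\eta$, and put $G=\Phi^T\Phi$, $S=P(\eta)+\hat D$ and
$\varepsilon=Y-\Phi\tls\in\ker\Phi^T$. We have $Q\Phi=\Phi SG$, and $Q$
acts on $\ker\Phi^T$ as multiplication by $\hs$. Hence
\[
\det Q=(\hs)^{N-n}\det S\,\det G,\qquad
Q^{-1}Y=\Phi G^{-1}S^{-1}\tls+\varepsilon/\hs.
\]
Thus $Y^TQ^{-1}Y=(\tls)^TS^{-1}\tls+\|\varepsilon\|^2/\hs$, and the cost in
\eqref{eq:est} differs from $F(\eta,\tls,\hat D)$ by a term free of $\eta$.
Moreover, $P\Phi^TQ^{-1}Y=PS^{-1}\tls=\tls-\hat DS^{-1}\tls$.
\hfill$\square$

\subsection*{A.2. Proof of Lemma~\ref{lem:lin}}

For every $\eta\in\Omega$ we have
$F(\eta_N,\theta_N,D_N)\le F(\eta,\theta_N,D_N)$. Since $F$ is continuous,
every limit point $\bar\eta$ of $\{\eta_N\}$ satisfies
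$W(\bar\eta)\le W(\eta)$, i.e., $\bar\eta\in\Omega_*$. Compactness of
$\Omega$ gives $\dist(\eta_N,\Omega_*)\to0$.

Now let Assumption~\ref{asp:min} hold, so that $\eta_N\to\eta_*$. For
$\eta$ near $\eta_*$ and $S=P(\eta)+D$,
\[
\partial_kF=\Tr\big[(S^{-1}-S^{-1}\theta\theta^TS^{-1})\,
\partial_kP(\eta)\big],\qquad
\nabla_\theta F=2S^{-1}\theta.
\]
These are smooth functions of $P(\eta)$, $\partial_kP(\eta)$, $\theta$ and
$D$. So the map $(\nabla_\eta F,\nabla_\theta F)$ is differentiable at
$(\eta_*,\theta_0,0)$, jointly in its three arguments. Since
$\nabla_\eta F$ vanishes at interior minimizers, this map equals $(0,2w_*)$
at that point, and it equals $(0,2w_N)$ at $(\eta_N,\theta_N,D_N)$ for
large $N$. As $D_N=o(r_N)$, the definition of the derivative gives
\begin{equation}\label{eq:key}
\boxed{\;
\begin{bmatrix}0\\2(w_N-w_*)\end{bmatrix}
=\begin{bmatrix}A&2B\\2B^T&2P_*^{-1}\end{bmatrix}
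\begin{bmatrix}\eta_N-\eta_*\\\theta_N-\theta_0\end{bmatrix}
+o\big(\|\eta_N-\eta_*\|+r_N\big).\;}
\end{equation}
Here the block matrix is the Hessian of
$F(\eta,\theta,0)=\theta^TP(\eta)^{-1}\theta+\log\det P(\eta)$ at
$(\eta_*,\theta_0)$. Multiplying the first row by $A^{-1}$, we get, for
large $N$,
\[
\|\eta_N-\eta_*\|\le2\|A^{-1}B\|\,r_N
+\tfrac12\big(\|\eta_N-\eta_*\|+r_N\big).
\]
Hence $\eta_N-\eta_*=O(r_N)$, and the remainder in \eqref{eq:key} is
$o(r_N)$. The first row is now \eqref{eq:lin1}. Substituting it into the
second row gives \eqref{eq:lin2}. \hfill$\square$

\subsection*{A.3. Proof of Lemma~\ref{lem:ls}}

We use two classical theorems. Let $\{\xi(t)\}_{t\in\Z}$ be i.i.d., and let
$Z(t)=f(\xi(t),\xi(t-1),\dots)$ for a fixed measurable vector-valued
function $f$. Then $Z$ is stationary and ergodic, and the following hold.
\begin{itemize}
\item[(E)] If $\E\|Z(0)\|<\infty$, then
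$N^{-1}\sum_{t=1}^NZ(t)\asto\E Z(0)$
\cite[Theorems~24.1 and~36.4]{Bil95}.
\item[(M)] If $\E\|Z(0)\|^2<\infty$ and $Z$ is a martingale difference
sequence, i.e., $\E[Z(t)\mid\xi(s),\,s<t]=0$, then
$N^{-1/2}\sum_{t=1}^NZ(t)\dto\mathcal N(0,\E[Z(0)Z(0)^T])$
(\cite{Bil61}, with the Cram\'er--Wold device).
\end{itemize}
We take $\xi(t)=(e(t),v(t))$.

\emph{Part 1).} By (E), almost surely $\Sigma_N\to\Sigma$,
$\Phi^TV/N\to0$ and $V^TV/N\to\sigma^2$. By (M) with $Z(t)=\phi(t)v(t)$, we
have $\upsilon_N\dto\mathcal N(0,\sigma^2\Sigma)$. The other claims follow
from
\begin{equation}\label{eq:lsid}
\sqrt N(\tls-\theta_0)=\Sigma_N^{-1}\upsilon_N,\qquad
(N-n)\hs=V^TV-\upsilon_N^T\Sigma_N^{-1}\upsilon_N.
\end{equation}

\emph{Part 2).} Rescale $h$ and $e$ so that $\sigma_e=1$, and set $h(k)=0$
for $k<0$. Define $\zeta_0(t)=e(t)^2-1$ and $\zeta_d(t)=e(t)e(t-|d|)$ for
$d\ne0$. Each $\zeta_d$ is a martingale difference sequence. The variables
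$\zeta_0(t),\zeta_1(t),\zeta_2(t),\dots$ are uncorrelated, with variances
$c-1,1,1,\dots$, all at most $c$. The series for $u$ converges absolutely
in $L^4$, so in $L^2$ we have
\[
u(t-i)u(t-j)-R(i-j)=\sum_{\alpha,\beta\ge1}h(\alpha-i)h(\beta-j)\,
\zeta_{\alpha-\beta}\big(t-\min(\alpha,\beta)\big).
\]
Removing the delays defines a martingale difference sequence of symmetric
matrices,
\begin{equation}\label{eq:M}
M_{ij}(t)=\sum_{\alpha,\beta\ge1}h(\alpha-i)h(\beta-j)
\zeta_{\alpha-\beta}(t)
=R(k)\zeta_0(t)+\sum_{d\ge1}[R(d+k)+R(d-k)]\zeta_d(t),
\end{equation}
where $k=|i-j|$. For a delay $m$, the sum
$N^{-1/2}\sum_{t=1}^N[\zeta_d(t-m)-\zeta_d(t)]$ has $2\min(m,N)$
uncorrelated terms left after cancellation. Its $L^2$ norm is thus at most
$\sqrt{2c\min(m/N,1)}$, which is bounded by $\sqrt{2c}$ and tends to zero
for fixed $m$. Since $\sum_k|h(k)|<\infty$, dominated convergence in
$(\alpha,\beta)$ gives
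\begin{equation}\label{eq:approx}
\Gamma_N-N^{-1/2}\textstyle\sum_{t=1}^NM(t)\to0\quad\text{in }L^2.
\end{equation}
Also, \eqref{eq:lsid} gives
$\rho_N=N^{-1/2}\sum_{t=1}^N(v(t)^2-\sigma^2)+o_p(1)$. The joint
convergence now follows from (M) with
\[
Z(t)=\big(\tvec M(t),\ \phi(t)v(t),\ v(t)^2-\sigma^2\big).
\]
The three blocks of $Z(t)$ are uncorrelated, because $v(t)$ is independent
of $(M(t),\phi(t))$ and $v(t)$, $M(t)$, $\phi(t)$ have mean zero. Their
jointly Gaussian limits are therefore independent, and
$\E\rho^2=\mu_4-\sigma^4$. Finally,
$C_\Gamma=\E[M(0)\otimes M(0)]=\lim_N\E(\Gamma_N\otimes\Gamma_N)$ by
\eqref{eq:approx}, and \eqref{eq:M} gives
\[
\E(\Gamma_{ij}\Gamma_{i'j'})=(c-1)R(k)R(l)
+\sum_{d\ge1}[R(d+k)+R(d-k)][R(d+l)+R(d-l)].
\]
The summand is even in $d$, so the sum equals half the sum over $\Z$ minus
$2R(k)R(l)$. Expanding the product gives \eqref{eq:bartlett}.
\hfill$\square$

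\subsection*{A.4. Proof of Theorem~\ref{thm:eta}}

By part~1) of Lemma~\ref{lem:ls}, almost surely $\tls\to\theta_0$ and
$\hat D=\hs\Sigma_N^{-1}/N=O(1/N)$. By Lemma~\ref{lem:red}, we can apply
Lemma~\ref{lem:lin} on almost every sample path with
$(\eta_N,\theta_N,D_N)=(\heta,\tls,\hat D)$. This proves the first claim.
Under Assumption~\ref{asp:min}, the remainders in
\eqref{eq:lin1}--\eqref{eq:lin2} are $o(r_N)$ almost surely, while
$\sqrt Nr_N=O_p(1)$. Hence
\begin{equation}\label{eq:stoch}
\sqrt N(\heta-\eta_*)=-2A^{-1}B\Sigma^{-1}\upsilon_N+o_p(1),\qquad
\sqrt N(\hat w-w_*)=C\Sigma^{-1}\upsilon_N+o_p(1).
\end{equation}
The first relation and $\upsilon_N\dto\mathcal N(0,\sigma^2\Sigma)$ give
\eqref{eq:clt}. \hfill$\square$

\subsection*{A.5. Proof of Theorem~\ref{thm:theta}}

By \eqref{eq:shrink} and \eqref{eq:lsid},
$\sqrt N(\trls-\theta_0)=\Sigma_N^{-1}\upsilon_N
-N^{-1/2}\hs\Sigma_N^{-1}\hat w$, which is \eqref{eq:exp}. Since
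$\sqrt N(\Sigma_N^{-1}-\Sigma^{-1})=-\Sigma_N^{-1}\Gamma_N\Sigma^{-1}$, the
definitions \eqref{eq:XN} give
\begin{align*}
X_{N,2}&=-\Sigma_N^{-1}\Gamma_N\Sigma^{-1}\upsilon_N,\\
X_{N,3}&=-\sigma^2\Sigma^{-1}\sqrt N(\hat w-w_*)
+\sigma^2\Sigma_N^{-1}\Gamma_N\Sigma^{-1}\hat w
-\rho_N\Sigma_N^{-1}\hat w.
\end{align*}
The joint convergence to \eqref{eq:X} follows from the second relation in
\eqref{eq:stoch}, Lemma~\ref{lem:ls}, Slutsky's theorem and the continuous
mapping theorem.

The means vanish because $\Gamma$, $\upsilon$ and $\rho$ are independent
with mean zero. Changing the sign of $(\Gamma,\upsilon,\rho)$ preserves its
law, fixes $X_2$, and changes the signs of $X_1$ and $X_3$. This gives the
zero blocks in \eqref{eq:cov}. The identity
$\E(\upsilon\upsilon^T)=\sigma^2\Sigma$ gives $V_1$ and, after conditioning
on $\Gamma$, also $V_2$. The three summands of $X_3$ are independent, and
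their covariance matrices are the three summands of $V_3$. Only the first
of them is correlated with $X_1$. It equals $-\sigma^2\Sigma^{-1}CX_1$ with
$C$ symmetric, which gives $V_{13}$. The last claim holds because
covariance matrices are positive semidefinite. \hfill$\square$

\subsection*{A.6. Proof of Remark~\ref{rmk:nonzero}}

We always have $V_1\succ0$. Let $n\ge2$, suppose that $\Gamma x=0$ almost
surely for a fixed $x\in\R^n$, and put $\psi(m)=\sum_{j=1}^nR(m-j)x_j$.
Then $M(0)x=0$ almost surely, so \eqref{eq:M} gives
$\psi(i+d)=-\psi(i-d)$ for $i=1,2$ and $d\ge1$. Thus
$\psi(m+2)=-\psi(2-m)=\psi(m)$ for $m\ge2$. Since $\psi(m)\to0$, we get
$\psi(m)=0$ for $m\ge2$, and $\psi(1)=-\psi(3)=0$. So $\Sigma x=0$, i.e.,
$x=0$. It follows that $V_2\neq0$, and that $\mathcal L(zz^T)\ne0$ if
$\theta_0\ne0$. If $\theta_0=0$, then $C=P_*^{-1}\ne0$. In both cases
$V_3\ne0$.

Let $n=1$ and $g=\nabla P(\eta_*)\ne0$. Then $\nabla W(\eta_*)=0$ forces
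$P_*=\theta_0^2$, so $b\ne0$ and $A=gg^T/P_*^2$. As $A$ is invertible,
$p=1$. Then \eqref{eq:ABC} gives $C=-1/P_*$, and so $V_3\ne0$.
\hfill$\square$

\end{document}
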